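# A Field Automorphism Approach to the Identifiability of Low-Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Király and Tomioka showed that the dimension and the number of completions of a generic low-rank matrix depend only on which entries are observed, and they gave combinatorial conditions for identifiability. We give short proofs of these results, based on the fact that almost all matrices of a given size and rank are conjugate under automorphisms of $\mathbb C$. The proofs use elementary field theory. They need no theorem on fibers of morphisms, no elimination theory and no Jacobian.

## 1. Introduction

Recovering a low-rank matrix from some of its entries is a basic task in imputation and collaborative filtering. Before choosing a method, one wants to know whether the observed entries determine the matrix at all.

The main theorem of (Király & Tomioka, 2012, Theorem 2.6) says that, with probability one, the answer depends only on the observed positions, the *mask*. The same holds for the dimension of the set of completions and for their number. That paper also gives a sufficient condition and several necessary conditions on the mask (Propositions 2.12 and 2.13), and deduces a theorem on graphs (Theorem 2.14). We prove all four statements.

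Earlier arguments can be grouped by how they control the set of completions. The original proof cites the generic fiber theorem, and obtains the necessary conditions from the fiber dimension formula (Mumford, 1999). Király, Theran and Tomioka (2015) treat finite completability through the Jacobian, Sard's theorem and the constant rank theorem, and need further algebraic geometry for uniqueness. For the analogous question in rigidity theory, Gortler and Thurston (2013, Remark 2) use Chevalley's theorem.

The argument closest to ours is that of Jackson and Owen (2012, Lemma 4.4), also in rigidity theory. They match two generic fibers of a polynomial map by a field isomorphism, assuming that the Jacobian has full column rank. Their isomorphism is defined only on the algebraic closure of the field generated by the generic point. They must therefore first show that the fiber has its coordinates in that field. This takes three lemmas, which use the inverse function theorem and a cited finiteness theorem, and it confines the argument to finite fibers.

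We use the same idea with an automorphism of all of $\mathbb C$. Then nothing has to be known about the fiber in advance, so the preparatory lemmas and the Jacobian hypothesis disappear. The conjugacy of generic points is classical (Weil, 1946), as is the construction of the automorphisms (see Yale, 1966). Counting by transcendence degree is the method of algebraic matroids (see Király, Rosen & Theran, 2013).

What this note contributes is:

- A proof of the main theorem in which one bijection accounts for both dimension and cardinality
- A derivation of the necessary conditions from the same automorphisms, in place of the fiber dimension formula

A small example shows both ideas. Suppose we observe the diagonal of the rank one matrix

$$A=\begin{pmatrix}x&y\\ z&yz/x\end{pmatrix},$$

where $x,y,z$ are algebraically independent over $\mathbb Q$. An automorphism of $\mathbb C$ can move $(x,y,z)$ to any other such triple, and it carries the completions along. So all these matrices pose the same problem. Moreover, $y$ is transcendental over the field generated by the two observations. Hence for each integer $t$, some automorphism fixes the observations and sends $y$ to $y+t$. Applying these automorphisms to $A$ gives infinitely many completions.

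## 2. Theory of Generic Identifiability

### 2.1. Conjugate Matrices - the Algebraic Part

Throughout, $1\le r\le m\le n$, and $\mathcal M$ is the set of complex $(m\times n)$-matrices of rank at most $r$.

**Definition 2.1.** A *mask* is a set $E$ of matrix positions. Its *masking* is the map $\Omega(A)=(a_{ij})_{(i,j)\in E}$. The *completions* of $A\in\mathcal M$ form the algebraic set

$$F(A)=\{B\in\mathcal M:\ \Omega(B)=\Omega(A)\}.$$

Its *dimension* is the greatest length of a chain of irreducible algebraic subsets.

A *generic* matrix is a random matrix with a density on the manifold $\mathcal M^\circ$ of matrices of rank exactly $r$. As in (Király & Tomioka, 2012), statements about it are meant with probability one. The masking is *generically finite* if $F(A)$ is finite for generic $A$, and *generically injective* if $F(A)=\{A\}$ for generic $A$.

**Notations 2.2.** The *hook* of an $(a\times b)$-matrix consists of the entries whose row index or column index is at most $r$. With $s=\min(a,b,r)$, their number is

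$$d(a,b)=ab-\max(0,a-r)\max(0,b-r)=s(a+b-s).$$

In particular, $d(m,n)=r(m+n-r)$. If $P$ is an invertible $(r\times r)$-matrix, block elimination gives

$$\operatorname{rank}\begin{pmatrix}P&Q\\R&S\end{pmatrix}\le r\iff S=RP^{-1}Q.\tag{1}$$

We call $A\in\mathcal M$ *free* if all its $(r\times r)$-minors are non-zero and its hook entries are algebraically independent over $\mathbb Q$.

**Lemma 2.3.** *A generic matrix is free.*

*Proof.* Being free means that countably many polynomials do not vanish: the minors, and the non-zero rational polynomials $p$ in the hook entries. None of them vanishes identically on $\mathcal M^\circ$. For a minor, pad an identity block with zeros. For $p$, choose $P,Q,R$ with $p\cdot\det P\ne0$ and use (1). The manifold $\mathcal M^\circ$ is connected, being an orbit of $\mathrm{GL}_m(\mathbb C)\times\mathrm{GL}_n(\mathbb C)$. So each of these non-zero analytic functions vanishes only on a null set, and a countable union of null sets is null. □

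We use two textbook facts about fields (Lang, 2002, VIII.1 and V.2).

- **(F1)** In a field extension, every algebraically independent set extends to a transcendence basis, and every generating set contains one. All such bases have the same cardinality, the transcendence degree.
- **(F2)** An isomorphism of fields extends to an isomorphism of their algebraic closures.

**Lemma 2.4.** *Let $K$ be a subfield of $\mathbb C$, and let each of the complex tuples $(x_1,\dots,x_k)$ and $(y_1,\dots,y_k)$ be algebraically independent over $K$. Then some automorphism of $\mathbb C$ fixes $K$ pointwise and sends each $x_i$ to $y_i$.*

*Proof.* By (F1), the tuples extend to transcendence bases $X$ and $Y$ of $\mathbb C$ over $K$, and $x_i\mapsto y_i$ extends to a bijection $X\to Y$. This defines an isomorphism $K(X)\to K(Y)$ over $K$. Both fields have algebraic closure $\mathbb C$, so (F2) applies. □

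We can now prove the main theorem.

**Theorem 2.5.** *For a fixed mask, the sets $F(A)$ with $A$ free all have the same dimension and the same cardinality. Hence, for a generic matrix $A$, the dimension of $F(A)$, the number of completions, and whether the completion is unique depend only on the mask.*

*Proof.* Let $A$ and $A'$ be free. By Lemma 2.4, some automorphism $\sigma$ of $\mathbb C$ sends the hook of $A$ to the hook of $A'$. Let $\sigma$ act on matrices entrywise. Then $\sigma(A)=A'$ by (1). Both $\sigma$ and $\sigma^{-1}$ preserve the vanishing of minors and the equality of entries, so $\sigma$ restricts to a bijection

$$F(A)\longrightarrow F(A').$$

Moreover, $\sigma$ maps the zero set of a polynomial $f$ onto the zero set of the polynomial obtained by applying $\sigma$ to the coefficients of $f$. Thus it permutes the algebraic subsets of $\mathbb C^{m\times n}$, respecting inclusions and unions. It therefore preserves irreducibility and dimension. The last assertion follows from Lemma 2.3. □

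### 2.2. Counting Entries - the Combinatorial Part

By Theorem 2.5, generic finiteness and generic injectivity can be tested on any one free matrix. We use this to relate them to a graph.

**Definition 2.6.** The bipartite graph $G(\Omega)$ has the rows and the columns as its vertices, and $E$ as its edge set. It is *$r$-closable* if $K_{m,n}$ can be reached from it by repeatedly adding the only missing edge of a copy of $K_{r+1,r+1}$. It is *$r$-connected* if it stays connected whenever fewer than $r$ edges are deleted.

For the sufficient condition we keep the argument of Király and Tomioka, which solves one minor at a time.

**Proposition 2.7.** *If $G(\Omega)$ is $r$-closable, then $\Omega$ is generically injective.*

*Proof.* Let $A$ be free and $B\in F(A)$. Suppose $A$ and $B$ agree on all edges present so far, and let $(i,j)$ be the next edge. The corresponding submatrices of size $r+1$ in $A$ and $B$ are singular and agree outside $(i,j)$. Subtracting their determinants gives $(a_{ij}-b_{ij})\mu=0$, where $\mu\neq0$ is an $(r\times r)$-minor of $A$. Hence $a_{ij}=b_{ij}$, and by induction $A=B$. □

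The necessary conditions come from a second use of Lemma 2.4.

**Proposition 2.8.** *Suppose $\Omega$ is generically finite, as it is when it is generically injective. Then:*

(i) *$\#E\ge r(m+n-r)$.*

(ii) *Every vertex of $G(\Omega)$ has degree at least $r$.*

(iii) *$G(\Omega)$ is $r$-connected.*

(iv) *If the vertices are partitioned into $N$ non-empty classes, the $k$-th having $m_k$ rows and $n_k$ columns, then the number $c$ of edges between different classes satisfies*

$$c\ \ge\ \delta:=r(m+n-r)-\sum_{k=1}^N d(m_k,n_k).$$

*Moreover, $\delta\ge r$ whenever $N\ge2$.*

*Proof.* Let $A$ be free, and let $K$ be the field generated over $\mathbb Q$ by its observed entries. We claim that every entry $a$ of $A$ is algebraic over $K$. Otherwise Lemma 2.4 gives, for each $t\in\mathbb Z$, an automorphism $\sigma_t$ that fixes $K$ and sends $a$ to $a+t$. The matrices $\sigma_t(A)$ are then infinitely many elements of $F(A)$, a contradiction.

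Each class of the partition selects an $(m_k\times n_k)$-submatrix of $A$. Let $L$ be the field generated by the hooks of these submatrices and the $c$ observed entries outside them. Each submatrix either equals its hook or is computed from it by (1), so $K\subseteq L$. Thus the $r(m+n-r)$ algebraically independent hook entries of $A$ are algebraic over $L$, and (F1) gives

$$r(m+n-r)\ \le\ \operatorname{trdeg}_{\mathbb Q}L\ \le\ c+\sum_k d(m_k,n_k).$$

This is the inequality $c\ge\delta$.

Now let $N\ge2$. If all $m_k<r$, then $\sum_k d(m_k,n_k)\le(r-1)n$, so $\delta\ge rn-(r-1)n=n\ge r$. Otherwise we may assume $m_1\ge r$. Counting the first hook row by row gives $d(m_1,n_1)\le rn_1+(m_1-r)r$. For every other class, the formula $d(a,b)=s(a+b-s)$ gives $d(m_k,n_k)\le r(m_k+n_k-1)$. Summing, we get $\delta\ge r(N-1)\ge r$. This proves (iv).

The partition into single vertices gives (i). Partitions into two classes show that every cut has at least $r$ edges, which is (iii). The cut around a single vertex gives (ii). □

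Together, the two propositions give the graph theoretic result.

**Theorem 2.9.** *An $r$-closable bipartite graph with parts of sizes $m,n\ge r$ satisfies (i) to (iv). In particular, it is $r$-connected.*

*Proof.* Take its edge set as a mask and apply Propositions 2.7 and 2.8. □

**Remark 2.10.** A side comment in Proposition 2.13 of (Király & Tomioka, 2012) also bounds $\delta$ from above by $(N-1)r^2$. This holds, with equality, if all $m_k,n_k\ge r$, but it fails in general. For $r=2$ and $m=n=4$, classes of sizes $(1,3)$ and $(3,1)$ give $\delta=12-3-3=6$. The conditions on the mask are not affected.

## 3. Conclusion

Outside a null set that does not depend on the mask, all matrices of a given size and rank are conjugate under automorphisms of $\mathbb C$. Automorphisms that move one matrix to another show that identifiability is a property of the mask. Automorphisms that fix the observations show that finite completability makes every entry algebraic over them, and the necessary conditions then follow by counting generators of a field.
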